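# Entropy limits on attaining the Cramér–Rao bound in blind separation of nonstationary sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cramér–Rao lower bound (CRLB) for separating nonstationary non-Gaussian sources is computed as if the density of every source at every instant were known. We study when it can be attained asymptotically without this knowledge. The source samples are independent and have zero mean. Their densities range over a compact family with finite Fisher information and fourth moments, and the CRLB is assumed nondegenerate. The sequence of densities is called the pattern.

We construct one estimator that knows neither the densities nor the pattern and attains the CRLB for all patterns of zero entropy, including patterns that change at every sample. A closed shift-invariant class of patterns over a finite alphabet permits attainment for every choice of densities if and only if its entropy is zero. For a fixed finite family of positive densities with at most one Gaussian source at a time, the supremum of the entropies of classes that permit attainment equals the Shannon capacity of the channel from the pattern to the sources. For positive symmetric densities, a single blind estimator attains the CRLB on every such class on which any estimator does. Under an identifiability condition, it is also asymptotically minimax when the CRLB is out of reach.

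*Keywords:* Independent component analysis; Nonstationarity; Cramér–Rao lower bound; Entropy; Channel capacity

## 1. Introduction

In blind source separation, one observes the mixtures

$$\mathbf x_t=\mathbf A\mathbf s_t,\qquad t=1,\dots,N, \tag{1}$$

of $d\ge2$ independent sources, and seeks the inverse of the unknown $d\times d$ matrix $\mathbf A$. Non-Gaussianity of the sources makes this possible [2], and so does nonstationarity [3]. A model with both properties, and its Cramér–Rao lower bound (CRLB), were studied by Cardoso and Pham [4,5].

Koldovský, Málek, Tichavský, Deville and Hosseini [1] proposed the Block EFICA algorithm for this model. They proved it efficient when the blocks of stationarity are given, the variances are constant, and the nonlinearities equal the true score functions. Their simulations suggest that the bound remains within reach when variances change and blocks are misspecified. They also warn that too fine a description of the nonstationarity costs accuracy. This raises a question that concerns all algorithms: how complex can the nonstationarity be before the CRLB ceases to describe blind separation?

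For identically distributed samples, ignorance of the densities costs nothing asymptotically [6–8]. Work on nonstationary sources has treated prescribed blocks or environments [9–11], Markov switching [12], and consistent estimation under unknown variance dependencies [13]. In statistics, parameters whose number grows with the sample size are known to destroy efficiency [14], and bounds from mixture models then become relevant [15]. We know of no earlier characterization of the kinds of nonstationarity for which the CRLB is attainable.

We show that the answer is information-theoretic. The sequence of source distributions acts as the input of a noisy channel whose output is the sources. The CRLB is attainable when this input can be decoded, and the separating algorithm need not know the code or the channel. For positive symmetric densities, decodability is also necessary. Under the assumptions stated in Section 5, the limiting entropy is the capacity of the channel for a given finite family of densities, and it is zero if all families must be handled.

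Several ingredients have precedents. Recovery of zero-entropy signals from independent noise goes back to Furstenberg [16], and error-free stationary coding below capacity to Kieffer [17]. Grouping samples by their neighbours is the idea of the universal denoiser [18]. Our last estimation step combines the score approximation of Pham and Garat [6] with a growing set of moment conditions, as in Newey [19].

Section 2 defines the model, and Section 3 gives the lower bounds. The estimators are described in Section 4. Section 5 contains the main results, which Section 6 illustrates by examples. The proofs are in the appendices.

## 2. Nonstationary model

### 2.1. States and patterns

Let $\mathcal D$ be the set of densities $f$ on $\mathbb R$ with zero mean, finite fourth moment and finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R)$. We give it the metric

$$\|(1+x^2)(\sqrt f-\sqrt g)\|_2+\|(\sqrt f-\sqrt g)'\|_2 .$$

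The score function of $f$ is $-f'/f$, set to zero where $f=0$.

A *state* is a tuple $\theta=(f_1,\dots,f_d)\in\mathcal D^d$. It defines a product law $P_\theta$ with density $p_\theta$. Throughout, states belong to a compact set $\Theta\subset\mathcal D^d$, the *dictionary*. We call $\Theta$ *symmetric* if all its densities are even, and *positive* if they are everywhere positive. An example is the generalized Gaussian family with shape in a compact subset of $(1/2,\infty)$ and variance in a compact subset of $(0,\infty)$.

A *pattern* is a sequence $\theta_1,\dots,\theta_N$ of states. Given the pattern, the vectors $\mathbf s_t$ are independent and $\mathbf s_t\sim P_{\theta_t}$. The piecewise stationary model has patterns that are constant on blocks.

### 2.2. Limits and classes of patterns

A sequence of patterns of growing length has the *limit* $\mu$ if, for each $r$, the empirical distribution of the windows $(\theta_{t-r},\dots,\theta_{t+r})$ converges weakly to the corresponding marginal of a law $\mu$ on $\Theta^{\mathbb Z}$. Such a law is stationary. By compactness, every sequence of patterns has a subsequence with a limit.

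We say that $\mu$ has *zero entropy* if the process $(q(\theta_t))$ has zero entropy rate for every finite-valued Borel function $q$.

A *class* is a nonempty, closed, shift-invariant set $\mathcal X\subset\Theta^{\mathbb Z}$. Let $\mathcal M(\mathcal X)$ denote the stationary laws on $\mathcal X$. Every limit of patterns taken from $\mathcal X$ belongs to $\mathcal M(\mathcal X)$. For finite $\Theta$, the entropy of the class is

$$h(\mathcal X)=\inf_n\frac1n\log\#\{(\theta_1,\dots,\theta_n):\theta\in\mathcal X\}.$$

By the variational principle [22], this is the maximum of the entropy rate $h(\mu)$ over $\mathcal M(\mathcal X)$, and an ergodic law attains the maximum. The *capacity* of a finite dictionary is

$$\operatorname{Cap}(\Theta)=\max I(\theta;\mathbf s),\qquad \mathbf s\mid\theta\sim P_\theta,$$

where the mutual information is maximized over the distribution of $\theta$.

### 2.3. Decodability

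Draw $(\theta_t)$ from $\mu$, and then draw the sources $\mathbf S=(\mathbf s_t)_{t\in\mathbb Z}$. Define the sets of lags

$$U_K=\{u<0\}\cup\{u>0:K\nmid u\}\quad(K=1,2,\dots),\qquad U_\infty=\mathbb Z\setminus\{0\}.$$

The law $\mu$ is *$K$-decodable* if $\theta_0$ is almost surely a function of $(\mathbf s_u)_{u\in U_K}$. The weakest of these properties, with $K=\infty$, is simply called *decodability*.

**Lemma 1.** *A stationary law of zero entropy is $1$-decodable.*

**Proof.** See Appendix A.

## 3. Lower bounds

Let $\widehat{\mathbf W}$ estimate $\mathbf A^{-1}$. The *gain matrix* $\mathbf G$ is obtained by permuting and scaling the rows of $\widehat{\mathbf W}\mathbf A$ so that the diagonal entries are one and the others have modulus below $1/2$. The result is unique if it exists. Otherwise we set $G_{k\ell}=\infty$ for all $k\ne\ell$.

### 3.1. The bound for a known pattern

Let $\psi_{k,t}$ be the score function of source $k$ at time $t$. For a pair $k\ne\ell$, usually omitted from the notation, put

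$$\boldsymbol\xi_t=\begin{pmatrix}\psi_{k,t}(s_{k,t})\,s_{\ell,t}\\ \psi_{\ell,t}(s_{\ell,t})\,s_{k,t}\end{pmatrix},\qquad
\mathbf F(\theta_t)=\mathrm E[\boldsymbol\xi_t\boldsymbol\xi_t^T\mid\theta_t]=\begin{pmatrix}\kappa_k\sigma_\ell^2/\sigma_k^2&1\\1&\kappa_\ell\sigma_k^2/\sigma_\ell^2\end{pmatrix}.$$

Here $\sigma_k^2$ is the variance and $\kappa_k$ the Fisher information of the standardized density at time $t$. The bound (8) of [1] is

$$\mathrm{CRLB}_{k\ell}=\Big[\Big(\sum_{t=1}^N\mathbf F(\theta_t)\Big)^{-1}\Big]_{11}. \tag{2}$$

Write $\mathbf F(\mu)=\mathrm E_\mu\mathbf F(\theta_0)$. A class is *admissible* if $\mathbf F(\mu)$ is nonsingular for all pairs and all $\mu\in\mathcal M(\mathcal X)$. This is automatic when no state has two Gaussian sources.

An estimator *attains the CRLB* on an admissible class if

$$\limsup_{N\to\infty}\ \sup_{\theta\in\mathcal X,\ \mathbf A\in\mathcal A}\mathrm E\min\{c,\ G_{k\ell}^2/\mathrm{CRLB}_{k\ell}\}\le1 \tag{3}$$

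for all $k\ne\ell$, all $c>0$ and all compact sets $\mathcal A$ of invertible matrices. The CRLB is *attainable* if some estimator attains it. That estimator is allowed to know $\Theta$ and $\mathcal X$.

### 3.2. The bound for an unknown pattern

When a random pattern is hidden, the score is replaced by its conditional expectation [20]. Accordingly, for a stationary law $\mu$ define

$$\mathbf J_N(\mu)=\frac1N\operatorname{cov}\Big(\sum_{t=1}^N\mathrm E[\boldsymbol\xi_t\mid\mathbf s_1,\dots,\mathbf s_N]\Big),\qquad
\mathbf J(\mu)=\operatorname{cov}\big(\mathrm E[\boldsymbol\xi_0\mid\mathbf S]\big). \tag{4}$$

Both matrices are at most $\mathbf F(\mu)$.

**Proposition 1.** *Let the pattern be drawn from a stationary law $\mu$. Let $\mathbf v\in\mathbb R^2$ with $v_1\neq0$, let $R>0$, and let $\mathcal A$ be a neighbourhood of the identity. Every estimator satisfies*

$$\sup_{\mathbf A\in\mathcal A}\mathrm E\min\{4R^2v_1^2,\ NG_{k\ell}^2\}\ \ge\ \frac{v_1^2}{\mathbf v^T\mathbf J_N(\mu)\mathbf v+\pi^2/R^2}-o(1). \tag{5}$$

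*If $\Theta$ is symmetric, then $\mathbf J_N(\mu)\le\mathbf J(\mu)$ for every $N$.*

**Proof.** See Appendix B.

## 4. Separation algorithm

We define estimators $\widehat{\mathbf W}_K$ for $K=1,2,\dots,\infty$. They use only the data and $K$. The version $K=\infty$ is intended for symmetric dictionaries.

### 4.1. Nonlinearities

In Block EFICA, the nonlinearity applied to a sample depends on its block. Here it depends on the neighbouring samples. Let $\mathbf y=(\mathbf y_u)$ be an output sequence. The *features* of a pair $\{k,\ell\}$ are the following functions, with $r=1,2,\dots$

- For $K<\infty$, they are $y_{\ell,0}\,g\big(y_{k,0},(\mathbf y_u)_{u\in U_K,|u|\le r}\big)$, together with the same expressions with $k$ and $\ell$ exchanged.
- For $K=\infty$, they are the functions $g(\mathbf y_{-r},\dots,\mathbf y_r)$ that are odd in $y_{k,0}$ and in $y_{\ell,0}$, and even in every other coordinate.

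For $K=\infty$ we also use *tests*, which are functions $g(\mathbf y_{-r},\dots,\mathbf y_r)$ odd in one specified coordinate. For each type of function and each $r$, the function $g$ runs through a countable subset of $C_c^\infty$ that is uniformly dense among the compactly supported continuous functions of that type.

Arrange the features and tests in an increasing sequence of finite lists, each closed under permutations and sign changes of the $d$ outputs. For a given $N$, use the longest list that has at most $\log N$ members, involves lags of size at most $\log N$, and has all partial derivatives of orders $0,1,2$ bounded by $(\log N)(1+|\mathbf y_0|)$. Every function is eventually used.

A subscript $t$ on a function means that it is evaluated at the sequence shifted by $t$. A bar denotes the average over $\log N<t\le N-\log N$.

### 4.2. Grouping of samples

The *cell of level $m$* at time $t$ is defined as follows. Clip each coordinate of $\mathbf x_{t+u}$, $0<|u|\le m$, to $[-m,m]$, and record the dyadic interval of length $2^{-m}$ that contains it. These partitions are nested. Use the highest level that has at most $\log N$ cells. Let $\widehat P_t$ be the empirical law of those $\mathbf x_{t'}$, in the averaging range, whose cell is the same as at time $t$.

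Fix a metric $\rho(P,Q)=\sum_i2^{-i}|\int g_i\,d(P-Q)|$ for weak convergence, with continuous functions $|g_i|\le1$. Let $\delta(P)$ be the distance between $P$ and the product of its marginals. Writing $\mathbf WP$ for the image of $P$ under $\mathbf W$, define the contrast

$$\Gamma_N(\mathbf W)=\overline{\delta(\mathbf W\widehat P_t)}.$$

### 4.3. The estimator

**Step 1.** Let $\mathcal Z_N$ be the set of matrices $\mathbf W$ whose outputs $\mathbf y_t=\mathbf W\mathbf x_t$ meet two conditions. The matrix $\overline{\mathbf y_t\mathbf y_t^T}$ has unit diagonal and is at least $\mathbf I/2$. The average of every listed function has modulus at most $N^{-2/5}$.

**Step 2.** Choose a measurable minimizer $\widetilde{\mathbf W}$ of $\Gamma_N$ on $\mathcal Z_N$, and set $\mathbf y_t=\widetilde{\mathbf W}\mathbf x_t$.

**Step 3.** For each $k<\ell$, let $\boldsymbol\phi$ be the vector of listed features of the pair, and let $\partial_k$ denote differentiation in $y_{k,0}$. Compute

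$$\widehat{\boldsymbol\Sigma}=\overline{\boldsymbol\phi\boldsymbol\phi^T},\qquad
\widehat{\mathbf D}=\big(\overline{y_\ell\,\partial_k\boldsymbol\phi},\ \overline{y_k\,\partial_\ell\boldsymbol\phi}\big),\qquad
\widehat{\mathbf C}=\Big(\widehat{\boldsymbol\Sigma}+\frac{\mathbf I}{\log N}\Big)^{-1}\widehat{\mathbf D},$$

$$(\widehat E_{k\ell},\widehat E_{\ell k})^T=(\widehat{\mathbf C}^T\widehat{\mathbf D})^{-1}\widehat{\mathbf C}^T\overline{\boldsymbol\phi}. \tag{6}$$

With $\widehat E_{kk}=0$, return $\widehat{\mathbf W}_K=(\mathbf I-\widehat{\mathbf E})\widetilde{\mathbf W}$.

If a step is undefined, the identity is returned.

## 5. Performance analysis

For a symmetric dictionary, the law of $\mathbf S$ is unchanged when the sign of any single entry $s_{k,t}$ is reversed. We call $\mu$ *unambiguous* if the only invertible matrices $\mathbf B$ for which $(\mathbf B\mathbf s_t)$ has this property are scaled permutations.

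**Theorem 1.** *Let deterministic patterns have the limit $\mu$, and let the mixing matrices converge to an invertible matrix. The length $N$ may run through a subsequence.*

*(i) Suppose that $\mu$ is $K$-decodable and that $\mathbf F(\mu)$ is nonsingular for all pairs. If $K=\infty$, suppose also that $\Theta$ is symmetric. Then $\widehat{\mathbf W}_K$ satisfies*

$$G_{k\ell}\big/\sqrt{\mathrm{CRLB}_{k\ell}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).$$

*(ii) Suppose that $\Theta$ is symmetric, $\mu$ is unambiguous, and $\mathbf J(\mu)$ is nonsingular for all pairs. Then $\widehat{\mathbf W}_\infty$ satisfies, for every $c>0$,*

$$\limsup_N\ \mathrm E\min\{c,NG_{k\ell}^2\}\le[\mathbf J(\mu)^{-1}]_{11}.$$

**Proof.** See Appendix C.

By Lemma 1, the single estimator $\widehat{\mathbf W}_1$ is efficient whenever the limit has zero entropy and $\mathbf F(\mu)$ is nonsingular. This requires neither symmetry nor a finite dictionary.

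### 5.1. Entropy limits

The next result gives the largest complexity compatible with efficiency for given densities.

**Theorem 2.** *Let $\Theta$ be finite and positive.*

*(i) If the CRLB is attainable on an admissible class $\mathcal X$, then $h(\mathcal X)\le\operatorname{Cap}(\Theta)$.*

*(ii) Suppose that no state has two Gaussian sources. For each $R<\operatorname{Cap}(\Theta)$, there are a class with entropy at least $R$ and a finite $K$ such that $\widehat{\mathbf W}_K$ attains the CRLB on that class. Hence*

$$\sup\{h(\mathcal X):\text{ the CRLB is attainable on }\mathcal X\}=\operatorname{Cap}(\Theta).$$

Now let only the switching structure be given, as a class over an abstract finite alphabet. Assigning distinct states to its letters produces a class of patterns.

**Theorem 3.** *For a class $\mathcal X$ over a finite alphabet, the following are equivalent.*

*(i) $h(\mathcal X)=0$.*

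*(ii) The estimator $\widehat{\mathbf W}_1$ attains the CRLB for every assignment that makes the class admissible.*

*(iii) The CRLB is attainable for every assignment of states with Laplacian sources.*

### 5.2. Optimal performance for symmetric sources

For symmetric densities, we can treat each class individually. Define the worst-case risk of an estimator by

$$\mathcal R_{k\ell}=\sup_{c,\ \mathcal A}\ \limsup_N\ \sup_{\theta\in\mathcal X,\ \mathbf A\in\mathcal A}\mathrm E\min\{c,NG_{k\ell}^2\},$$

where $c$ and $\mathcal A$ range as in (3).

**Theorem 4.** *Let $\Theta$ be symmetric and let $\mathcal X$ be admissible.*

*(i) Suppose that $\Theta$ is positive. The CRLB is attainable on $\mathcal X$ if and only if every $\mu\in\mathcal M(\mathcal X)$ is decodable. In that case $\widehat{\mathbf W}_\infty$ attains it.*

*(ii) Suppose that each $\mu\in\mathcal M(\mathcal X)$ is decodable or unambiguous, and has nonsingular $\mathbf J(\mu)$ for all pairs. Then the minimum of $\mathcal R_{k\ell}$ over all estimators equals*

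$$\sup_{\mu\in\mathcal M(\mathcal X)}[\mathbf J(\mu)^{-1}]_{11},$$

*and $\widehat{\mathbf W}_\infty$ achieves it for all pairs simultaneously.*

**Proofs of Theorems 2–4.** See Appendix D.

## 6. Examples

### 6.1. Slow and fast modulation

If the average distance between consecutive states tends to zero, every limit is carried by constant sequences and has zero entropy. This covers the model of [1] with long blocks, changing variances and unknown boundaries.

Slow variation is not needed. Let $\theta_t=\Phi(t\boldsymbol\alpha)$, where $\Phi$ is an unknown continuous map from a torus to $\Theta$ and $\boldsymbol\alpha$ is unknown. The limit is a factor of a rotation and has zero entropy, although the distributions may change substantially at every sample. In both cases, $\widehat{\mathbf W}_1$ is efficient provided that $\mathbf F(\mu)$ is nonsingular.

### 6.2. Free switching between blocks

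Let $\Theta$ be symmetric and positive, with at least two states and at most one Gaussian source per state. Let $\mathcal X$ contain all patterns whose constant runs have length at least $L$.

Draw independent, nondegenerate states on blocks of length $L$ with a uniform random offset. Even given the offset and all other blocks' states, finitely many samples from positive densities cannot determine the current state. By Theorem 4(i), the CRLB is unattainable for every fixed $L$. For finite $\Theta$ and large $L$, the entropy of this class is below capacity. Thus the necessary condition in Theorem 2(i) is not sufficient.

### 6.3. A Laplacian and a Gaussian source

As in Section 6.2 of [1], let source 1 be Laplacian with a changing scale $b_t$, and let source 2 be standard Gaussian. Let $b_t$ range over a compact subset of $(0,\infty)$, and put $P=2\mathrm E b_0^2$. Then (4) gives

$$[\mathbf F(\mu)^{-1}]_{11}=\frac{P}{P\,\mathrm E[b_0^{-2}]-1},\qquad
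[\mathbf J(\mu)^{-1}]_{11}=\frac{P}{P\,\mathrm E\big[\mathrm E(b_0^{-1}\mid\mathbf S)^2\big]-1}.$$

The matrix $\mathbf J(\mu)$ is nonsingular, since the conditional score of source 1 is bounded and nonzero, and so is not proportional to $s_{1,0}$.

Every $\mu$ is also unambiguous. If $(\mathbf B\mathbf s_t)$ is sign-symmetric, then $\mathbf B^{-1}\operatorname{diag}(1,-1)\mathbf B$ preserves the law of $\mathbf s_0$. The only Gaussian linear forms are multiples of $s_{2,0}$, and the covariance is preserved, so this reflection is diagonal. Hence $\mathbf B$ is a scaled permutation. Theorem 4(ii) therefore gives the exact minimax risk for every class of scale patterns in this example.

## 7. Conclusions

Within the model of Section 2, a nondegenerate CRLB is attainable without knowledge of blocks or densities whenever the pattern has zero entropy. Theorem 3 shows that no larger class over a finite alphabet works for all densities, and Theorem 2 identifies capacity as the limit for a fixed dictionary. For symmetric sources, the matrix $\mathbf J(\mu)$ gives the cost of an undecodable pattern, under the conditions of Theorem 4.

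The results are asymptotic, with $d$ fixed. The estimators use slowly growing windows and a global minimization. We make no claim about their speed or their accuracy on short records.

## Appendix A. Decodability

A state is determined by countably many probabilities $P_\theta(B)$. It therefore suffices to decode $p=P_{\theta_0}(B)$ for each Borel set $B$.

**Proof of Lemma 1.** Let $V_t=1\{\mathbf s_t\in B\}$, and let $q_t$ be a finite quantization of $P_{\theta_t}(B)$. Then

$$H(V_1,\dots,V_n)\le H(q_1,\dots,q_n)+nH(V_0\mid q_0).$$

Divide by $n$ and let $n\to\infty$. With $h_2$ the binary entropy function, we obtain

$$\mathrm E\,h_2\big(\mathrm E[p\mid V_u,\,u<0]\big)\le\mathrm E\,h_2\big(\mathrm E[p\mid q_0]\big).$$

As the quantization is refined, the right side tends to $\mathrm E h_2(p)$. Strict concavity gives $p=\mathrm E[p\mid V_u,\,u<0]$. ∎

**Lemma 2.** *Fix $n$, $K$ and $B$. There is one measurable function $\Psi$ of $(\mathbf s_u)_{u\in U_K}$ such that*

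$$\Psi=\mathrm E_\nu[p\mid\mathbf s_u,\,u\in U_K]\quad\text{almost surely}$$

*for every pattern law $\nu$ that is invariant and ergodic under the shift by $n$. In particular, a stationary law is $K$-decodable if its ergodic components are.*

**Proof.** The sources are a factor of the product of the pattern and an i.i.d. sequence, so they are ergodic under the shift by $n$. Form cells of level $m$ as in Section 4.2, using the sources and only lags in $U_K$.

Among the times $-n(m+1),-n(m+2),\dots$ that have the same cell as time $0$, let $\Psi_m$ be the upper limit of the relative frequency of $\{\mathbf s_t\in B\}$. Set it to zero if there are no such times. This uses only samples indexed by $U_K$. By the ergodic theorem, it equals the conditional probability under $\nu$ of $\{\mathbf s_0\in B\}$ given the cell. Martingale convergence shows that $\Psi=\limsup_m\Psi_m$ has the required property. ∎

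## Appendix B. Proof of Proposition 1

Let $\mathbf V$ have entries $V_{k\ell}=v_1$ and $V_{\ell k}=v_2$, and zeros elsewhere. Consider the matrices $\mathbf A_z=\exp(-z\mathbf V/\sqrt N)$. Give $z\in[-R,R]$ the prior density $w(z)=R^{-1}\cos^2(\pi z/2R)$, whose Fisher information is $\pi^2/R^2$.

These matrices form a volume-preserving group, and $(\mathbf V\mathbf s)\cdot\nabla\sqrt{p_\theta}$ is bounded in $L^2$ over $\Theta$. For each pattern, the model is therefore differentiable in quadratic mean, with score

$$\lambda=-N^{-1/2}\sum_t\mathbf v^T\boldsymbol\xi_t.$$

For a bounded statistic $T$, integration by parts in $z$ gives $\mathrm E[(T-z)(\lambda+w'/w)]=1$. We may replace $\lambda$ by its conditional expectation given $z$ and the data. Given $z$, that expectation has mean zero and variance $\mathbf v^T\mathbf J_N\mathbf v$. The Cauchy–Schwarz inequality yields the van Trees bound [21]

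$$\mathrm E(T-z)^2\ge(\mathbf v^T\mathbf J_N\mathbf v+\pi^2/R^2)^{-1}. \tag{7}$$

Let $\mathbf a$ be the row of $\widehat{\mathbf W}$ whose entry of largest modulus lies in column $k$. Take $T=\sqrt N a_\ell/(v_1a_k)$, clipped to $[-R,R]$. If there is no unique such row, take $T=0$.

On the event $NG_{k\ell}^2\le4R^2v_1^2$, and for large $N$, this row is unique and proportional to row $k$ of $\mathbf G\mathbf A_z^{-1}$. Hence, uniformly on that event,

$$\sqrt N a_\ell/a_k=zv_1+\sqrt NG_{k\ell}+o(1).$$

Since $|T-z|\le2R$ always, we have $v_1^2(T-z)^2\le\min\{4R^2v_1^2,NG_{k\ell}^2\}+o(1)$. Now (7) gives (5).

For symmetric $\Theta$, the vector $\mathrm E[\boldsymbol\xi_t\mid\mathbf s_1,\dots,\mathbf s_N]$ is odd in $s_{k,t}$ and even in $s_{k,t'}$ for $t'\neq t$. The summands in (4) are thus uncorrelated. By Jensen's inequality, each has covariance at most $\mathbf J(\mu)$. ∎

## Appendix C. Proof of Theorem 1

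### C.1. Preliminaries

Absorb a convergent diagonal scaling into the mixing matrices $\mathbf A_N$, so that every source has average variance one. The rescaled states remain in a compact set, and the claims are unaffected. Write $\mathbf A=\lim\mathbf A_N$. Then $\overline{\mathbf s_t\mathbf s_t^T}=\mathbf I+O_P(N^{-1/2})$. With probability tending to one, all matrices $\mathbf W\mathbf A_N$ with $\mathbf W\in\mathcal Z_N$ lie in a fixed compact set of invertible matrices. Their rows have norm $1+o_P(1)$.

Evaluate the features at the sources, and define the deterministic matrices

$$\boldsymbol\Sigma_N=\overline{\mathrm E\boldsymbol\phi_t\boldsymbol\phi_t^T},\qquad\mathbf D_N=\overline{\mathrm E\boldsymbol\phi_t\boldsymbol\xi_t^T},\qquad\mathbf F_N=\overline{\mathbf F(\theta_t)}.$$

We use five facts.

**(a) Limits.** The functions $(1+|\mathbf s|)\sqrt{p_\theta}$ and $\boldsymbol\xi\sqrt{p_\theta}$ depend continuously on $\theta$ in $L^2$. Thus $\mathbf F_N$, and the entries of $\boldsymbol\Sigma_N$ and $\mathbf D_N$ for fixed features, converge to the corresponding expectations under $\mu$.

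Moreover, $|\boldsymbol\xi|^2$ is uniformly integrable over $\Theta$. Indeed, suppose $\theta_j\to\theta$ and $c_j\to\infty$. Along a subsequence, $1\{|\boldsymbol\xi_{\theta_j}|>c_j\}\to0$ almost everywhere on $\{p_\theta>0\}$. Dominated convergence and the $L^2$ continuity show that the tail integrals tend to zero. Compactness gives the assertion.

**(b) Orthogonality.** Features and tests have mean zero. For $K=\infty$, the vectors $(\boldsymbol\phi_t,\boldsymbol\xi_t)$ at different times are uncorrelated by sign symmetry.

For $K<\infty$, they are uncorrelated at distinct times that are congruent modulo $K$. The vector at the earlier time does not involve the sample $\mathbf s_t$ at the later time. The later vector has conditional mean zero given all samples other than $\mathbf s_t$.

**(c) Derivatives.** The derivative of $\boldsymbol\phi((\mathbf I+\mathbf E)\mathbf s)$ in $E_{ab}$ at $\mathbf E=0$ is

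$$\sum_us_{b,u}\,\partial\boldsymbol\phi/\partial s_{a,u}.$$

Each term has mean zero unless $u=0$ and $\{a,b\}=\{k,\ell\}$. For $K=\infty$, every other term is odd in some coordinate. For $K<\infty$, every other term vanishes or contains an independent factor with zero mean. Integration by parts shows that the two remaining expectations are the columns of $\mathrm E\boldsymbol\phi\boldsymbol\xi^T$.

**(d) Expansions.** Write $\widetilde O$ for $O_P$ up to a fixed power of $\log N$. For $\mathbf y=(\mathbf I+\mathbf E)\mathbf s$ and $\mathbf e=(E_{k\ell},E_{\ell k})^T$, uniformly in $\|\mathbf E\|\le1$,

$$\overline{\boldsymbol\phi}(\mathbf y)=\overline{\boldsymbol\phi}(\mathbf s)+\mathbf D_N\mathbf e+\widetilde O(N^{-1/2}\|\mathbf E\|+\|\mathbf E\|^2),\qquad\overline{\boldsymbol\phi}(\mathbf s)=\widetilde O(N^{-1/2}), \tag{8}$$

$$\|\widehat{\boldsymbol\Sigma}(\mathbf y)-\boldsymbol\Sigma_N\|+\|\widehat{\mathbf D}(\mathbf y)-\mathbf D_N\|=\widetilde O(N^{-1/2}+\|\mathbf E\|). \tag{9}$$

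At $\mathbf E=0$, the features, their products and their first derivatives in $\mathbf E$ grow at most quadratically. Terms more than $2\log N$ apart are independent. Bounded fourth moments and Chebyshev's inequality therefore give deviations $\widetilde O(N^{-1/2})$ from the means. The Taylor remainders grow at most cubically and are bounded by Markov's inequality. Together with (b) and (c), this proves (8) and (9).

Likewise, the averages of the tests are $\widetilde O(N^{-1/2}+\|\mathbf E\|)$. For a fixed finite list, all these bounds hold without logarithms.

**(e) Approximation.** Under $\mu$, project $\boldsymbol\xi_0$ onto the closed span of all features of the pair.

For $K=\infty$, this span consists of all square-integrable functions of $\mathbf S$ with the prescribed parities. The projection is therefore $\mathrm E[\boldsymbol\xi_0\mid\mathbf S]$.

For $K<\infty$ in case (i), decodability writes the first entry of $\boldsymbol\xi_0$ as $s_{\ell,0}$ times a function of $s_{k,0}$ and $(\mathbf s_u)_{u\in U_K}$. That function can be approximated by the functions $g$ in $L^2$ of the finite measure $s_{\ell,0}^2\,d\mathrm P$. The second entry is treated likewise, so the projection is $\boldsymbol\xi_0$.

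Thus the projection has the nonsingular covariance $\mathbf Q=\mathbf F(\mu)$ in case (i), and $\mathbf Q=\mathbf J(\mu)$ in case (ii).

### C.2. Consistency of the preliminary estimate

Let $\mathbf W_0$ be $\mathbf A_N^{-1}$ with its rows scaled to give unit sample power. By (d), $\mathbf W_0\in\mathcal Z_N$ with probability tending to one. We show that $\widetilde{\mathbf W}\mathbf A_N$ approaches the set of signed permutations.

*Case (ii).* For a fixed test $g$, the average $\overline g(\mathbf B\mathbf s)$ converges in probability to $\mathrm E_\mu g(\mathbf B\mathbf S)$. The convergence is uniform on compact sets of $\mathbf B$, because the Lipschitz constants are $O_P(1)$. By unambiguity, the common invertible zeros of these limits are the scaled permutations. By compactness, finitely many tests exclude all matrices outside any given neighbourhood of that set.

*Case (i).* Fix a bounded continuous $g$, and put $m_t=\mathrm Eg(\mathbf x_t)$. Then $\int g\,d\widehat P_t$ is the cell mean of $m_{t'}$ plus the cell mean of $g(\mathbf x_{t'})-m_{t'}$. The average modulus of the second part is

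$$\sum_{\text{cells }Z}\Big|\overline{1\{\text{the cell at }t\text{ is }Z\}\,(g(\mathbf x_t)-m_t)}\Big|=\widetilde O(N^{-1/2}).$$

Here we used that $\mathbf x_t$ is independent of its own cell, and that the range of dependence is $O(\log N)$.

Cell means minimize squared error. Hence the mean square difference between $m_t$ and its cell mean is at most $\overline{(m_t-\beta_t)^2}$, for any function $\beta_t$ of the cell at a fixed lower level. Cell boundaries are null sets, so the expectation of this bound converges to its value under $\mu$ and $\mathbf A$. By decodability, that value can be made arbitrarily small. Consequently,

$$\overline{\rho(\widehat P_t,\mathbf A_NP_{\theta_t})}\to0\quad\text{in probability}.$$

The map $(\mathbf W,P)\mapsto\delta(\mathbf WP)$ is bounded and continuous, and the true laws lie in a compact set. It follows that

$$\Gamma_N(\mathbf B\mathbf A_N^{-1})\to\mathrm E_\mu\delta(\mathbf BP_{\theta_0})$$

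in probability, uniformly on compact sets. In particular, $\Gamma_N(\widetilde{\mathbf W})\le\Gamma_N(\mathbf W_0)\to0$.

It remains to identify the invertible zeros $\mathbf B$ of the limit. For almost every state, the outputs $\mathbf B\mathbf s$ are independent. Let $\boldsymbol\Lambda$ and $\boldsymbol\Lambda'$ be the diagonal covariances of the sources and outputs. Then $\boldsymbol\Lambda'^{-1/2}\mathbf B\boldsymbol\Lambda^{1/2}$ is orthogonal.

Suppose that row $i$ has nonzero entries in columns $k$ and $\ell$. By orthogonality, each of these columns has another nonzero entry. The Darmois–Skitovich theorem states that an independent variable entering two independent linear forms with nonzero coefficients is Gaussian; see [2]. Thus sources $k$ and $\ell$ are Gaussian in almost every state. Entries $(i,k)$ and $(i,\ell)$ of $\mathbf B\boldsymbol\Lambda=\boldsymbol\Lambda'\mathbf B^{-T}$ show that their variance ratio is constant. This makes $\mathbf F(\mu)$ singular, a contradiction. Hence $\mathbf B$ is a scaled permutation.

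### C.3. Rate of the preliminary estimate

The set $\mathcal Z_N$ is invariant under signed permutations of the outputs, and Step 3 commutes with them. We may therefore write $\widetilde{\mathbf W}\mathbf A_N=\mathbf I+\mathbf E$ with $\mathbf E=o_P(1)$. The unit-power constraint gives

$$E_{kk}=O_P(N^{-1/2})+o_P(\|\mathbf E\|).$$

By (a) and (e), for each pair there are finitely many features whose rows of $\mathbf D_N$ converge to a matrix of rank two. Apply (8) to these features and use the definition of $\mathcal Z_N$. This gives $\mathbf e=O_P(N^{-2/5})+o_P(\|\mathbf E\|)$. Hence

$$\mathbf E=O_P(N^{-2/5}). \tag{10}$$

### C.4. The final step

Put $\mathbf C_N=(\boldsymbol\Sigma_N+\mathbf I/\log N)^{-1}\mathbf D_N$ and $\mathbf Q_N=\mathbf C_N^T\mathbf D_N$. For each $\mathbf v$,

$$\mathbf v^T\mathbf Q_N\mathbf v=\max_{\mathbf a}\big\{2\mathbf a^T\mathbf D_N\mathbf v-\mathbf a^T\boldsymbol\Sigma_N\mathbf a-|\mathbf a|^2/\log N\big\}.$$

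This formula shows that $\mathbf Q_N\le\mathbf F_N$. Inserting fixed vectors $\mathbf a$ of finite support and using (a) and (e) shows that every limit point of $\mathbf Q_N$ is at least $\mathbf Q$. Also,

$$\mathbf C_N^T\boldsymbol\Sigma_N\mathbf C_N\le\mathbf Q_N. \tag{11}$$

By (9) and (10), $\widehat{\mathbf C}-\mathbf C_N=\widetilde O(N^{-2/5})$ and $\widehat{\mathbf C}^T\widehat{\mathbf D}-\mathbf Q_N=\widetilde O(N^{-2/5})$. Substituting (8) into (6) gives

$$(\widehat E_{k\ell},\widehat E_{\ell k})^T=\mathbf e+\mathbf Q_N^{-1}\mathbf C_N^T\overline{\boldsymbol\phi}(\mathbf s)+\widetilde O(N^{-4/5}).$$

Since $\widehat{\mathbf W}_K\mathbf A_N=(\mathbf I-\widehat{\mathbf E})(\mathbf I+\mathbf E)$, we conclude that

$$\sqrt N(G_{k\ell},G_{\ell k})^T=-\sqrt N\,\mathbf Q_N^{-1}\mathbf C_N^T\overline{\boldsymbol\phi}(\mathbf s)+o_P(1). \tag{12}$$

In case (ii), the leading term has mean zero and covariance at most $(1+o(1))\mathbf Q_N^{-1}$, by (b) and (11). This proves (ii).

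In case (i), $\mathbf Q_N\to\mathbf F(\mu)$, and (11) gives

$$\overline{\mathrm E|\boldsymbol\xi_t-\mathbf C_N^T\boldsymbol\phi_t|^2}\le\operatorname{tr}(\mathbf F_N-\mathbf Q_N)\to0.$$

By (b), after splitting into $K$ residue classes if $K<\infty$, we may replace $\mathbf C_N^T\overline{\boldsymbol\phi}$ in (12) by $\overline{\boldsymbol\xi}$. The $\boldsymbol\xi_t$ are independent and uniformly square-integrable. Lindeberg's theorem gives the limit $\mathcal N(0,\mathbf F(\mu)^{-1})$, which proves (i). ∎

## Appendix D. Proofs of Theorems 2–4

### D.1. Two reductions

First, Theorem 1 yields uniform bounds on classes. If such a bound failed, we could select violating patterns and mixing matrices, and pass to a subsequence along which both have limits. The pattern limit would belong to $\mathcal M(\mathcal X)$. In particular, $\widehat{\mathbf W}_K$ attains the CRLB on an admissible class whose stationary laws are all $K$-decodable, provided that $\Theta$ is symmetric when $K=\infty$.

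Second, suppose that the CRLB is attainable on $\mathcal X$, and let $\mu\in\mathcal M(\mathcal X)$ be ergodic. We claim that

$$\mathbf J_N(\mu)\to\mathbf F(\mu)\quad\text{for every pair}. \tag{13}$$

By the ergodic theorem, $N\,\mathrm{CRLB}_{k\ell}\to[\mathbf F(\mu)^{-1}]_{11}$ almost surely. Let $\mathbf J_*\le\mathbf F(\mu)$ be a limit point of $\mathbf J_N(\mu)$. Compare (3) with (5), for both orders of the pair, and let $R\to\infty$. This gives

$$v_i^2\le[\mathbf F(\mu)^{-1}]_{ii}\ \mathbf v^T\mathbf J_*\mathbf v,\qquad i=1,2,\quad\mathbf v\in\mathbb R^2.$$

Thus $\mathbf J_*$ is nonsingular, and the positive semidefinite matrix $\mathbf J_*^{-1}-\mathbf F(\mu)^{-1}$ has zero diagonal. It therefore vanishes, which proves (13).

### D.2. Proof of Theorem 4

Sufficiency in (i) follows from D.1. For necessity, let $\mu\in\mathcal M(\mathcal X)$ be ergodic. By (13) and Proposition 1, $\mathbf J(\mu)=\mathbf F(\mu)$. Hence $\boldsymbol\xi_0$ is a function of $\mathbf S$ for every pair, and so is each $\psi_{k,0}(s_{k,0})$.

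Condition on $(\mathbf s_u)_{u\ne0}$. Since every $p_\theta$ is positive, almost all states under the conditional law have the same score functions, Lebesgue almost everywhere. A positive density in $\mathcal D$ is determined by its score. The conditional law of $\theta_0$ is therefore a point mass, so $\mu$ is decodable. Lemma 2 extends this to all of $\mathcal M(\mathcal X)$.

For the lower bound in (ii), apply Proposition 1 to each $\mu\in\mathcal M(\mathcal X)$, let $R\to\infty$, and optimize over $\mathbf v$. The upper bound follows from Theorem 1 and D.1, since $\mathbf J(\mu)=\mathbf F(\mu)$ for decodable laws. ∎

### D.3. Proof of Theorem 2(i)

Take an ergodic $\mu\in\mathcal M(\mathcal X)$ with $h(\mu)=h(\mathcal X)$. The densities need not be symmetric, so we split off a small symmetric part.

Let $q$ be the uniform density on $[-1,1]$. For all small $\eta>0$, each density $f$ in the dictionary satisfies $f\ge2\eta q$. Generate independent marks $M_{j,t}\in\{0,1\}$ with mean $\eta$, independently of the pattern. Draw $s_{j,t}$ from $q$ if it is marked, and from $(f-\eta q)/(1-\eta)$ otherwise. This leaves the joint law of the pattern and sources unchanged.

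Let $Y_t$ consist of $\mathbf s_t$ and its marks, and put

$$r_t=\psi_{k,t}(s_{k,t})-\mathrm E[\psi_{k,t}(s_{k,t})\mid Y_1,\dots,Y_N].$$

The conditional law of the pattern does not depend on the values of marked samples. Hence the signs of the marked $s_{\ell,t}$ do not affect any $r_{t'}$. Given all remaining variables, these signs are independent and uniform. Since further conditioning reduces mean conditional variance,

$$\begin{aligned}
[\mathbf F(\mu)-\mathbf J_N(\mu)]_{11}&\ge\frac1N\mathrm E\Big(\sum_tr_ts_{\ell,t}\Big)^2\ge\frac1N\sum_t\mathrm E[M_{\ell,t}s_{\ell,t}^2r_t^2]\\
&\ge\mathrm E\big[M_{\ell,0}s_{\ell,0}^2\operatorname{var}\big(\psi_{k,0}(s_{k,0})\mid(Y_u)_{u\in\mathbb Z}\big)\big].
\end{aligned}$$

By (13), the last expression is zero.

The laws of $Y_0$ under the different states are mutually absolutely continuous. Given $(Y_u)_{u\ne0}$, any two states of positive conditional probability therefore have the same $k$th score almost everywhere. This holds for every $k$, so the states coincide. Thus $\theta_0$ is a function of $(Y_u)$.

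This function can be approximated on a finite window with arbitrarily small error probability. Fano's inequality gives $H(\theta_1,\dots,\theta_n\mid Y_1,\dots,Y_n)=o(n)$. The channel is memoryless, so

$$h(\mu)\le I(\theta_0;Y_0)\le\operatorname{Cap}(\Theta)+d\,h_2(\eta).$$

Let $\eta\to0$. ∎

### D.4. Proof of Theorem 2(ii)

For $R\le0$, a constant pattern suffices. Otherwise, choose $K$ with $(1-1/K)\operatorname{Cap}(\Theta)>R$. Consider the $K$ channels from pattern to sources in which one residue class of times modulo $K$ is erased.

We construct codes $\mathcal C_j\subset\Theta^{n_j}$ with the following properties.

1. Each word of $\mathcal C_{j+1}$ is a concatenation of words of $\mathcal C_j$.
2. Some input law on $\mathcal C_j$ has mutual information greater than $n_jR$ through each of the $K$ channels.
3. For $j\ge1$, the maximal decoding error of $\mathcal C_j$ on each channel is at most $2^{-j-1}$.

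Start with $\mathcal C_0=\Theta^K$ and independent capacity-achieving inputs. We use the random coding theorem [23]: on a memoryless channel, a code with i.i.d. letters and rate below their mutual information has expected average error tending to zero.

Apply it to the input alphabet $\mathcal C_j$, with the law from property 2. Sum the errors over the $K$ channels and discard the worse half of the codewords. For some $R'>R$, this gives arbitrarily long codes with rate at least $R'$ per sample and arbitrarily small maximal error $\varepsilon$. By Fano's inequality, the uniform law on such a code of length $n$ has mutual information at least $(1-\varepsilon)nR'-\log2$ through each channel. This exceeds $nR$ for small $\varepsilon$ and large $n$, which completes the induction.

Let $\mathcal X_j$ consist of all two-sided concatenations of words of $\mathcal C_j$, with any offset. These classes are nested, and $h(\mathcal X_j)\ge R$ by property 2. Put $\mathcal X=\bigcap_j\mathcal X_j$. By compactness, for each $n$ the words of length $n$ in $\mathcal X$ coincide with those in $\mathcal X_j$ for large $j$. Hence $h(\mathcal X)\ge R$.

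Finally, let $\mu\in\mathcal M(\mathcal X)$, and let $p=P_{\theta_0}(B)$ for a Borel set $B$. Decompose $\mu$ into ergodic components for the shift by $n_j$. The set of sequences that can be parsed with a given offset is invariant under this shift, so each component is carried by one such set. Under that component, property 3 recovers $\theta_0$ from the samples $\mathbf s_u$, $K\nmid u$, with error probability at most $2^{-j-1}$.

The function $\Psi$ of Lemma 2 therefore predicts $p$ with mean square error at most $2^{-j-1}$ under every component. It is the same function for all components, so

$$\mathrm E_\mu\operatorname{var}(p\mid\mathbf s_u,\,u\in U_K)\le2^{-j-1}.$$

Letting $j\to\infty$ shows that $\mu$ is $K$-decodable. The class is admissible, and D.1 applies. ∎

### D.5. Proof of Theorem 3

If $h(\mathcal X)=0$, every stationary law on $\mathcal X$ has zero entropy. Lemma 1 and D.1 give (ii). Laplacian assignments are admissible, so (ii) implies (iii).

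Suppose that $h(\mathcal X)>0$. Assign to the letters Laplacian states with distinct scales close to one. The capacity is at most the largest Kullback–Leibler divergence between two states, so it can be made smaller than $h(\mathcal X)$. By Theorem 2(i), statement (iii) fails. ∎
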